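\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal visual tests using safe confidence leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing means by the overlap of their error bars is convenient, and it is generally
accepted that this convenience costs power. We show that the loss comes from drawing on a
line. To each sample of bounded observations we attach a convex subset of the plane, its
\emph{confidence leaf}, given by a closed formula in that sample alone. Two means are
declared different when their leaves are disjoint. For any number of samples, this test
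controls the familywise error simultaneously over all sample sizes. To first order it needs
no more data than the best pairwise test, visual or not. This holds when the level tends to
zero, even with a growing number of samples, and when the gap between the means tends to
zero. In contrast, every display by intervals needs twice as much data in the worst case,
and no rule that reads the order of finitely many marks on a line is optimal.
\end{abstract}

\noindent\textbf{Keywords:} Visual tests, confidence sequences, e-values, multiple
comparisons, lower bounds

\section{Introduction}

A plot of $K$ error bars answers $K(K-1)/2$ questions. Each bar is computed from one sample,
can be published on its own, and can later be compared with any other bar by looking for a
gap. This explains why the overlap of confidence intervals is used as a test, although
statisticians advise against it.

\citet{mathieu} studied this test for bounded observations, at a fixed time and
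sequentially, using intervals built from e-variables. That paper controls one pair at a
time, and its fixed-time bound on the type II error is often vacuous. Its conclusion also
records the common view that a visual comparison is suboptimal, and that power requires a
dedicated two-sample test. We ask whether this view is correct. \emph{Can each sample be
drawn separately, in such a way that the overlap of two drawings is an optimal test?}

\textbf{Our main contribution} is to show that \textbf{this is impossible on a line and
possible in the plane}. We construct a convex planar set, the confidence leaf, whose shadow
on the horizontal axis is an anytime confidence interval. Leaves are slanted, so they can be
disjoint while their shadows overlap (Figure~\ref{fig:leaves}). These additional separations
recover the power that intervals lose.

\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=2,yscale=1.7]
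\foreach \c/\col/\s in {0/blue/-0.12,1.6/red/-0.22}{
 \filldraw[fill=\col!20,draw=\col,thick]
  plot[domain=0:1,variable=\t] ({\c-\t},{\t*\t}) --
  plot[domain=0:1,variable=\t] ({\c+\t},{1-\t*\t}) -- cycle;
 \draw[\col,dashed] (\c,0)--(\c,1);
 \draw[\col,thick,|-|] ({\c-1},\s)--({\c+1},\s);}
\draw[->] (-1.25,0)--(2.9,0) node[right]{$z$};
\draw[->] (-1.25,0)--(-1.25,1.15) node[left]{$h$};
\end{tikzpicture}
\caption{Two disjoint leaves whose shadows overlap. Dashed lines are the empirical means.}
\label{fig:leaves}
\end{figure}

More precisely, for $K$ independent i.i.d.\ streams in $[0,1]$ we prove the following.
\begin{itemize}
\item With probability $1-\alpha$, no two leaves are ever separated wrongly, whatever their
sample sizes (Theorem~\ref{th:safe}).
\item For every pair of laws and all sample sizes, leaves reproduce the rejections of any
test of a somewhat smaller level, up to an explicit probability (Theorem~\ref{th:power}).
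\item Leaves attain the exact detection boundary of pairwise tests with familywise control
(Theorem~\ref{th:boundary}), and the optimal iterated logarithm constant
(Theorem~\ref{th:gap}). A fixed-time variant is valid at all sample sizes and has the
asymptotic power of the $z$-test (Theorem~\ref{th:fixed}).
\item Displays on a line cannot be optimal (Theorem~\ref{th:cost} and Table~\ref{tab:cost}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Drawn for each sample & Read through & Smallest possible cost\\
\midrule
An interval & overlap & $2$\\
A fixed number of marks on a line & any function of their order & $>1$\\
A convex set in the plane & overlap & $1$\\
\bottomrule
\end{tabular}
\caption{The cost is the sample size needed as $\alpha\to0$, divided by that of the best
test, for the worst pair of laws (Section~\ref{sec:cost}).}
\label{tab:cost}
\end{table}

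\paragraph{Related works on visual tests}
For Gaussian means, the conservativeness of the usual intervals is classical
\citep{schenker}. \citet{gabriel}, \citet{hochberg} and \citet{goldstein} adjust the widths
so that overlap approximates a pairwise test. The comparison circles of \citet{sall} are
the closest precedent that we know. They represent Gaussian pairwise tests exactly, but the
reader must judge whether two circles cross at more than a right angle. In combinatorics,
intervals represent only special partial orders \citep{fishburn}, whereas curves in a strip
represent all finite ones \citep{golumbic}. That representation is built from the whole
order, while a leaf may only use its own sample. We know of no earlier overlap test that is
optimal in a nonparametric model, and of no lower bound covering all displays by marks.

\paragraph{Related works on optimal tests for bounded means}
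Betting intervals were developed by \citet{wsr}, and the relevant information numbers are
those of \citet{honda}. Our e-variables are the symmetric polynomials of \citet{ming}, who
obtained from them closed-form intervals at a fixed sample size. Each horizontal slice of a
leaf is such an interval, with unequal tail levels. Likelihood ratio stopping rules are
optimal as $\alpha\to0$ \citep{garivier,jourdan}. They process the samples jointly, and the
threshold of \citet{jourdan} for bounded laws grows like $\log n$. \citet{ram} prove an
asymptotic one-sample law of the iterated logarithm for this likelihood ratio. We also use
two known devices for confidence sequences, reverse martingales \citep{manole} and geometric
blocks \citep{howard}.

\section{Construction of confidence leaves and test of overlap}

All our leaves have the form
\[
\mathcal C(x)=\{(z,h):\ 0\le h\le1,\ L_x(h)\le z\le U_x(h)\},
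\]
where $L_x\le U_x$ are continuous, $L_x$ is convex and $U_x$ is concave. We write $x\succ y$
if $L_x(h)>U_y(h)$ for every $h$. As $[0,1]$ is connected, two leaves are disjoint if and
only if $x\succ y$ or $y\succ x$.

\subsection{Construction of leaves using a standard error}

The idea is easiest to see for an estimate $\bar x$ with variance $v_x>0$. Let $w\ge0$ be
concave on $(0,\infty)$. The function $w_v(h)=h\,w(v/h)$ is concave and extends continuously
to $h=0$.

\begin{proposition}[Exact representation]\label{prop:gauss}
Let $L_x(h)=\bar x-w_{v_x}(h)$ and $U_x(h)=\bar x+w_{v_x}(1-h)$. Then
$\min_h\{L_x(h)-U_y(h)\}=\bar x-\bar y-w(v_x+v_y)$.
\end{proposition}
\begin{proof}
By concavity $w_{v_x}(h)+w_{v_y}(1-h)\le w(v_x+v_y)$, with equality at $h=v_x/(v_x+v_y)$.
\end{proof}

For $w(v)=q\sqrt v$ we get the leaves of Figure~\ref{fig:leaves},
\begin{equation}\label{eq:gauss}
\bar x-q\sqrt{v_xh}\ \le\ z\ \le\ \bar x+q\sqrt{v_x(1-h)} .
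\end{equation}
Their overlap is exactly the $z$-test, or the Tukey--Kramer test for the appropriate $q$.
The height $h$ is the share of the evidence that the sample on the right must supply. The
sample on the left supplies the share $1-h$.

\subsection{Construction of leaves using e-variables}

From now on observations lie in $[0,1]$. We write $\mu_P$ and $\sigma_P^2$ for the mean and
variance of $P$. The samples $X^n=(X_1,\dots,X_n)$ and $Y^m$ are the beginnings of
independent i.i.d.\ streams with laws $P$ and $Q$. For $x\in[0,1]^n$ and $0\le r\le n$, let
\[
M_r(x)=\binom nr^{-1}\sum_{|S|=r}\ \prod_{i\in S}x_i .
\]
Since $\E M_r(X^n)=\mu_P^r$, the ratio $M_r(X^n)/z^r$ is an e-variable for the hypothesis
$\mu_P\le z$: it is nonnegative with mean at most one.

Fix $\alpha\in(0,1)$ and the number $K\ge2$ of samples. For real $n\ge1$, put
\[
\kappa=\log K,\qquad \ell_n=\log\frac{1+\log n}{\alpha},\qquad
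\beta_n=\ell_n+5\log(6+2\kappa+\ell_n)+5 .
\]
The \textbf{confidence leaf} of $x\in[0,1]^n$ is defined by
\begin{equation}\label{eq:leaf}
L_x(h)=\max_{1\le r\le n}\big(M_r(x)\,e^{-\kappa-h\beta_n}\big)^{1/r},
\qquad U_x(h)=1-L_{1-x}(1-h),
\end{equation}
where $1-x=(1-x_1,\dots,1-x_n)$. Its \textbf{shadow} is the interval $[L_x(1),U_x(0)]$.
Unless stated otherwise, leaves are those of~\eqref{eq:leaf}.

We use two classical facts \citep[Theorems 51 and 52]{hlp}. Newton's inequality says that
$M_r^2\ge M_{r-1}M_{r+1}$. Maclaurin's inequality says that $M_r^{1/r}$ is nonincreasing in
$r$. The latter gives $L_x(h)\le\bar x\le U_x(h)$. The function $L_x$ is a maximum of
exponentials, so the leaf is convex.

\subsection{Tests of overlap}

Observations may be collected from the $K$ populations in any order, which can depend on
the data. At any moment, and for any two samples $x$ and $y$:
\begin{enumerate}
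\item if $x\succ y$, decide that the population of $x$ has the larger mean;
\item if both shadows fit in an interval of a prescribed length $\Delta_0$, decide that the
means differ by at most $\Delta_0$.
\end{enumerate}

We compare this test with arbitrary \emph{rules}, that is, Borel relations $x\succ y$
between finite samples. A rule need not be visual. It has \emph{level} $\alpha$ at $(n,m)$
if $\P(X^n\succ Y^m)\le\alpha$ whenever $\mu_P\le\mu_Q$. Given $K$ independent samples, an
\emph{error} is a relation $x\succ y$ between two of them although the true mean for $x$ is
at most that for $y$. A rule is \emph{$(\alpha,K)$-valid} if an error has probability at
most $\alpha$, for all laws and all fixed sample sizes. It is \emph{$(\alpha,K)$-safe} if,
for all laws, the probability that an error occurs for some sample sizes is at most $\alpha$.

\section{Geometry of leaves and probability of non-intersection}

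For $z\in(0,1)$, define the evidence that the mean is above $z$, and below $z$, by
\[
A_x(z)=\max_{0\le r\le n}\log\frac{M_r(x)}{z^r},\qquad B_x(z)=A_{1-x}(1-z).
\]
Both functions are convex, $A_x$ is nonincreasing and $B_x$ is nondecreasing. In this
section $x\in[0,1]^n$ and $y\in[0,1]^m$. By~\eqref{eq:leaf},
\begin{equation}\label{eq:slice}
z\ge L_x(h)\iff A_x(z)\le\kappa+h\beta_n,\qquad
z\le U_y(h)\iff B_y(z)\le\kappa+(1-h)\beta_m .
\end{equation}
The four lemmas below are proved in Appendix~\ref{app:lemmas}.

\subsection{Separation and betting}

\begin{lemma}[Separation]\label{lem:sep}
We have $x\succ y$ if and only if
\[
\frac{(A_x(z)-\kappa)_+}{\beta_n}+\frac{(B_y(z)-\kappa)_+}{\beta_m}>1
\qquad\text{for all }z\in(0,1).
\]
The shadow of $x$ lies strictly to the right of that of $y$ if and only if the same holds
with the maximum of the two terms in place of their sum.
\end{lemma}

Thus leaves add the evidence of the two samples, while intervals keep only the larger part.
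Moreover, this evidence dominates every constant bet chosen in hindsight.

\begin{lemma}[Constant bets]\label{lem:bets}
Let $f(t)=c+wt$ and $g(t)=c'+w'(1-t)$ with $c,w,c',w'\ge0$. For all $z\in(0,1)$,
\[
\sum_{i}\log f(x_i)\le A_x(z)+n\,(f(z)-1),\qquad
\sum_{j}\log g(y_j)\le B_y(z)+m\,(g(z)-1).
\]
\end{lemma}

\subsection{Probability of non-intersection under $H_0$}

At a common mean $\mu$, each of $A_{X^n}(\mu)$ and $B_{Y^m}(\mu)$ has its own iterated
logarithm fluctuations. The threshold $\beta_n$ pays for only one of them, so it is not
enough to bound their sum. The key point is that separation forces the two degrees $r$ and
$s$ to be close to a fixed ratio, or else yields extra evidence.

\begin{lemma}[Witness of a separation]\label{lem:witness}
Suppose $x\succ y$ and let $\mu\in(0,1)$. At least one of the following holds:
\begin{enumerate}
\item[(i)] $A_x(\mu)>\kappa+\beta_n-1$;
\item[(ii)] $B_y(\mu)>\kappa+\beta_m-1$;
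\item[(iii)] for some $1\le r\le n$ and $1\le s\le m$,
\[
\log\frac{M_r(x)}{\mu^r}+\log\frac{M_s(1-y)}{(1-\mu)^s}
>2\kappa+\beta_{n\wedge m}-1+\frac12\Big|\log\frac{s\mu}{r(1-\mu)}\Big| .
\]
\end{enumerate}
\end{lemma}

The next lemma controls a block of degrees at all sample sizes at once. For
$\mu\in(0,1)$ and integers $i,j\ge0$, let
\[
\Xi_i=\max_{e^i\le r<e^{i+1}}\ \sup_{n\ge r}\ \log\frac{M_r(X^n)}{\mu^r},\qquad
Z_j=\max_{e^j\le s<e^{j+1}}\ \sup_{m\ge s}\ \log\frac{M_s(1-Y^m)}{(1-\mu)^s}.
\]

\begin{lemma}[Blocks of degrees]\label{lem:blocks}
Let $t\ge1$. If $\mu_P\le\mu$, then $\P(\Xi_i>t)\le(t+1)e^{1-t}$. If $\mu\le\mu_Q$, the same
bound holds for $Z_j$. If both conditions hold, then $\P(\Xi_i+Z_j>t)\le(t+1)^3e^{1-t}$.
\end{lemma}

\section{Error bounds for the overlap of leaves}

The theorems of this section and the next are proved in Appendix~\ref{app:theorems}.

\subsection{Bound on type I and type III errors}

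\begin{theorem}[Safety]\label{th:safe}
Consider $K$ independent i.i.d.\ streams in $[0,1]$. With probability at least $1-\alpha$,
simultaneously for all sample sizes, every shadow contains the mean of its population and
no error occurs. In particular, the overlap of leaves is $(\alpha,K)$-safe.
\end{theorem}

One budget $\alpha$ therefore covers false differences (type I), differences in the wrong
direction (type III) and false decisions of equivalence, for all pairs. A leaf drawn at one
time may be compared with a leaf of another population drawn at any other time.

\subsection{Bound on type II error}

\begin{theorem}[Power]\label{th:power}
Fix $P,Q,n,m$, and let $T=2\kappa+\beta_{n\vee m}$.
\begin{enumerate}
\item[(a)] For every test of level $\alpha'$ at $(n,m)$,
\[
\P\big(\text{the test rejects and }X^n\not\succ Y^m\big)\le\alpha'e^{T}.
\]
\item[(b)] Let $v>0$ be at least $\sigma_P^2/n+\sigma_Q^2/m$, and let $0<u\le T$. If
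\[
\mu_P-\mu_Q\ \ge\ \sqrt{2v}\,\big(\sqrt T+\sqrt u\big)+\frac{2T}{n\wedge m},
\]
then $\P(X^n\not\succ Y^m)\le e^{-u}$.
\end{enumerate}
\end{theorem}

The competing test in (a) may be designed with knowledge of $P,Q,n$ and $m$. For fixed $K$
and $\log\log(n\vee m)=o(\log(1/\alpha))$, we have $e^T=\alpha^{-1-o(1)}$. Part (a) is thus a
visual, finite-sample analogue of the optimality of likelihood ratio tests in
\citet{hoeffding}.

\subsection{Fixed-time test at a fixed level}

When the sample sizes and the level are fixed, the benchmark is the $z$-test. Let
$\alpha<1/2$ and $q=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution
function. Take the leaf~\eqref{eq:gauss} with $v_x=n^{-2}\sum_i(x_i-\bar x)^2$, and widen
it by $c/n$ on each side.

\begin{theorem}[Fixed time]\label{th:fixed}
For a constant $c$ depending only on $\alpha$, these leaves have level $\alpha$ at every
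$(n,m)$. Moreover, let $v=\sigma_P^2/n+\sigma_Q^2/m$. Along any sequence of $(P,Q,n,m)$
with $1/n+1/m=o(\sqrt v)$, their power is $\Phi\big((\mu_P-\mu_Q)/\sqrt v-q\big)+o(1)$.
\end{theorem}

\section{Optimality of leaves and limits of displays on a line}

For $z\in(0,1)$, define
\[
I^-(P,z)=\max_{0\le\lambda\le1}\E\log\Big(1-\lambda+\lambda\frac Xz\Big),\qquad
I^+(Q,z)=\max_{0\le\lambda\le1}\E\log\Big(1-\lambda+\lambda\frac{1-Y}{1-z}\Big).
\]
These are the dual forms of the $\mathrm{KL}_{\inf}$ divergences of \citet{honda}.

\subsection{The detection boundary}

An \emph{interval rule} is a rule of the form $x\succ y\iff L(x)>U(y)$. It is
\emph{consistent} if, for each $z\in(0,1)$, the values of $L$ and $U$ at the constant sample
$(z,\dots,z)$ tend to $z$ as its length grows. The shadows form such a rule.

\begin{theorem}[Detection boundary]\label{th:boundary}
Fix $P,Q$ with $\mu_P>\mu_Q$. Let $t=\log(1/\alpha)\to\infty$, with $n/t\to a>0$,
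$m/t\to b>0$ and $(\log K)/t\to\gamma\ge0$. Put
\begin{align*}
\Gamma&=\inf_{0<z<1}\big\{(aI^-(P,z)-\gamma)_++(bI^+(Q,z)-\gamma)_+\big\},\\
\Gamma_1&=\inf_{0<z<1}\max\big\{aI^-(P,z)-\gamma,\ bI^+(Q,z)-\gamma\big\}.
\end{align*}
\begin{enumerate}
\item[(a)] If $\Gamma>1$, the power $\P(X^n\succ Y^m)$ of leaves tends to $1$. If
$\Gamma<1$, the power of any sequence of $(\alpha,K)$-valid rules tends to $0$.
\item[(b)] If $\Gamma_1>1$, the power of shadows tends to $1$. If $\Gamma_1<1$, the power of
any sequence of $(\alpha,K)$-valid consistent interval rules tends to $0$.
\end{enumerate}
\end{theorem}

The lower bounds assume validity only at fixed sample sizes, whereas leaves are safe. To
first order, neither the visual form nor continuous monitoring has a price.

\subsection{Small gaps}

At a fixed level, monitoring costs an iterated logarithm \citep{farrell}. Leaves pay it with
the best constant.

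\begin{theorem}[Small gaps]\label{th:gap}
Fix $\alpha$, $K$, and laws $P_0,Q_0$ with equal means and
$V=\sigma_{P_0}^2+\sigma_{Q_0}^2>0$. Consider sequences $(P_j,Q_j)$ converging weakly to
$(P_0,Q_0)$ with $\Delta_j=\mu_{P_j}-\mu_{Q_j}>0$, and let
\[
n_j=\big\lceil 2cV\Delta_j^{-2}\log\log(1/\Delta_j)\big\rceil .
\]
If $c>1$, leaves satisfy $\P_j(X^{n_j}\succ Y^{n_j})\to1$ along every such sequence. If
$0<c<1$, there is such a sequence along which every $(\alpha,K)$-safe rule satisfies
$\liminf_j\P_j(\exists n\le n_j:X^n\succ Y^n)\le\alpha$.
\end{theorem}

\subsection{The cost of a display}\label{sec:cost}

One could hope to escape Theorem~\ref{th:boundary}(b) by tuning the intervals to a balanced
design, by giving up consistency, or by drawing more marks, as in notched box plots or
nested intervals. None of this gives an optimal test.

Let $I(P,Q)=\inf_z\{I^-(P,z)+I^+(Q,z)\}$. Consider a family of rules indexed by $\alpha$,
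each having level $\alpha$ at $(n,n)$ for all $n$. Its \textbf{cost} is the infimum of the
numbers $\rho$ with the following property: whenever $\mu_P>\mu_Q$ and $aI(P,Q)>\rho$, the
power at $n=m=\lceil a\log(1/\alpha)\rceil$ tends to $1$ as $\alpha\to0$.

A rule \emph{uses $d$ comparisons} if it is a Boolean function of $d$ statements
$f_l(x)>g_l(y)$. The real Borel functions $f_l,g_l$ and the Boolean function may depend on
$\alpha$ and $n$. Any rule that reads the relative order of $k$ marks per sample uses at
most $4k^2$ comparisons.

\begin{theorem}[Two dimensions are necessary and sufficient]\label{th:cost}
\leavevmode
\begin{enumerate}
\item[(a)] Every family of rules has cost at least $1$. Leaves, with $K=2$, have cost $1$.
\item[(b)] Every family of interval rules has cost at least $2$, and shadows have cost $2$.
For each $d$, the same lower bound holds for boxes in dimension $d$, that is, for the rules
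``$f_l(x)>g_l(y)$ for some $l\le d$''.
\item[(c)] For each $d$ there is $\eps_d>0$ such that every family of rules using $d$
comparisons has cost at least $1+\eps_d$.
\end{enumerate}
\end{theorem}

For (c), we show that a nearly optimal rule can decide whether a point lies on a parabola.
Points and parabolas can have too many incidences to be described by $d$ comparisons.

\section{Examples of application}

\paragraph{Bernoulli samples}
Let $P=\mathrm{Ber}(0.6)$, $Q=\mathrm{Ber}(0.4)$ and $n=m$. Both infima in
Theorem~\ref{th:boundary} are attained at $z=1/2$, where $I^\pm\approx0.02014$. To first
order, the best intervals need $n\approx49.7\,(\log K+\log(1/\alpha))$. Leaves need
$n\approx49.7\,(\log K+\frac12\log(1/\alpha))$, and no valid rule needs less.

\paragraph{Gaussian estimates at a usual level}
Take two estimates with standard error $s$, and $q=1.96$. If the means differ by $3.96s$,
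the leaves~\eqref{eq:gauss} are disjoint with probability $0.80$. Their shadows are the usual
$95\%$ intervals, and are disjoint with probability $\Phi(0.04/\sqrt2)\approx0.51$.

\paragraph{Leaves from betting intervals}
The same device applies, with small constants, to the products
$E^\pm(z)=\prod_t(1\pm W_t(X_t-z))$ used by \citet{mathieu}, where the $W_t\in(0,1)$ are
predictable. With $c=3/\alpha$, draw at height $h$ the interval
\[
\{z\in[0,1]:\ E^+(z)\le Kc^{h},\ E^-(z)\le Kc^{1-h}\}.
\]
It is nonempty because $E^+$ and $E^-$ cross and $E^+E^-\le1$. As in Lemma~\ref{lem:sep}, an
error for populations $i,j$ forces $E_i^+(\mu_i)>Kc$, or $E_j^-(\mu_j)>Kc$, or
$E_i^+(\mu_i)E_j^-(\mu_j)>K^2c$. Under adaptive sampling all these processes are nonnegative
martingales. By Ville's inequality, the current drawings ever show an error with probability
at most $3/c=\alpha$. We do not claim convexity or optimality for this variant.

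\section{Conclusion}

An overlap test can be first-order optimal, nonparametric, and valid for all pairs at all
times. It requires a convex set in place of an error bar, and finitely many marks on a line
cannot achieve the same.

Some limitations remain. The lower-order terms of $\beta_n$ are large at usual levels, and
the constant $c$ obtained for Theorem~\ref{th:fixed} is only of theoretical interest. Our
lower bounds concern rules that decide each pair from its two samples, so they do not cover
stepwise procedures. Finally, we have not studied how accurately people read leaves.

\appendix
\section{Proofs of Theorems}\label{app:theorems}

\subsection{Proof of Theorem~\ref{th:safe}}

A population with mean $0$ or $1$ is constant, so its shadow contains its mean. If
$\mu_P=0$ then $L_{X^n}=0$, and if $\mu_Q=1$ then $U_{Y^m}=1$. In either case
$X^n\succ Y^m$ is impossible. We may therefore restrict attention to means in $(0,1)$. For
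integers $k\ge0$, write $\beta(k)=\beta_{e^k}$ and $T_k=2\kappa+\beta(k)$. Note that
$T_k\ge12$.

\paragraph{Events involving one population}
Suppose $A_{X^n}(\mu_P)>\kappa+\beta_n-1$ for some $n$. A maximizing degree $r$ is at least
$1$, so it lies in some block $[e^k,e^{k+1})$. As $n\ge r$, we have $\beta_n\ge\beta(k)$.
Hence $\Xi_k>\kappa+\beta(k)-1$, where $\mu=\mu_P$. By Lemma~\ref{lem:blocks}, this event
has probability at most $e^2K^{-1}\sum_kT_ke^{-\beta(k)}$. The same bound holds with $B$ in
place of $A$. Outside these $2K$ events, all shadows contain their means,
by~\eqref{eq:slice}.

\paragraph{Events involving two populations}
Suppose that, outside these events, $X^n\succ Y^m$ for two populations with
$\mu_P\le\mu_Q$. Apply Lemma~\ref{lem:witness} with $\mu=\mu_P$. Case (i) is excluded. So is
case (ii), because $B_{Y^m}(\mu)\le B_{Y^m}(\mu_Q)$. Thus (iii) holds.

Let $i,j$ be the blocks of $r,s$. They are determined by $k=i\wedge j$ and $d=j-i$. Put
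$u_d=\big(|d+\log\frac{\mu}{1-\mu}|-1\big)_+$. Since $n\wedge m\ge e^k$, case (iii) gives
\[
\Xi_i+Z_j>T_k-1+u_d/2 .
\]
By Lemma~\ref{lem:blocks} and $T_k\ge12$, this has probability at most
\[
(T_k+u_d/2)^3e^{2-T_k-u_d/2}\le e^2K^{-2}\,T_k^3e^{-\beta(k)}e^{-3u_d/8}.
\]
Whatever the value of $\mu$,
$\sum_{d\in\mathbb Z}e^{-3u_d/8}\le2\big(1+\sum_{l\ge0}e^{-3l/8}\big)<8.4$.

\paragraph{Summation}
There are fewer than $K^2$ ordered pairs, so the total probability is at most
\[
e^2\sum_k(2T_k+8.4\,T_k^3)e^{-\beta(k)}\le63\sum_kT_k^3e^{-\beta(k)}.
\]
Let $b_k=6+2\kappa+\ell_{e^k}\ge7+\log(k+1)$. Then $T_k\le b_k+5\log b_k\le2.39\,b_k$, and
$e^{-\beta(k)}=\alpha e^{-5}(k+1)^{-1}b_k^{-5}$. Comparing the sum with an integral, the
total is at most
\[
63\,(2.39)^3e^{-5}\alpha\sum_{k\ge0}\frac1{(k+1)(7+\log(k+1))^2}
\le63\,(2.39)^3e^{-5}\Big(\frac1{49}+\frac17\Big)\alpha<\alpha .
\]

\subsection{Proof of Theorem~\ref{th:power}}

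Let $G=\inf_z\{A_{X^n}(z)+B_{Y^m}(z)\}$. By Lemma~\ref{lem:sep}, $X^n\not\succ Y^m$ implies
$G\le T$. For functions $f,g$ we write $\Lambda=\prod_if(X_i)\prod_jg(Y_j)$.

\paragraph{Part (a)}
For $(c,c',\eta)\in[0,\infty)^3$, let $f(x)=c+\eta x/n$ and $g(y)=c'+\eta(1-y)/m$, and
consider
\[
n\,\E\log f(X)+m\,\E\log g(Y)-nc-mc'-\eta .
\]
This function is upper semicontinuous by Fatou's lemma, is finite at $(1,1,0)$, and tends
to $-\infty$ at infinity. Fix a maximizer. Then $f(X)>0$ and $g(Y)>0$ almost surely. The
right derivatives in the three coordinates, computed by monotone convergence, give
\[
\E\frac1{f(X)}\le1,\qquad\E\frac1{g(Y)}\le1,\qquad
\E\frac X{f(X)}+\E\frac{1-Y}{g(Y)}\le1 .
\]
Optimality under a common rescaling of the coordinates gives $nc+mc'+\eta=n+m$.

Complete the measure $f^{-1}P$ to a probability $P'$ by an atom at $0$, and $g^{-1}Q$ to a
probability $Q'$ by an atom at $1$. The third inequality says that $\mu_{P'}\le\mu_{Q'}$.
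Also $P^n\otimes Q^m\le\Lambda\,(P'^n\otimes Q'^m)$ as measures. Finally,
$n(f(z)-1)+m(g(z)-1)=0$ for every $z$, so Lemma~\ref{lem:bets} gives $\Lambda\le e^G$ at
every sample. If $R$ is the rejection region of the test, then
\[
(P^n\otimes Q^m)(R\cap\{G\le T\})\le e^T(P'^n\otimes Q'^m)(R)\le\alpha'e^T.
\]

\paragraph{Part (b)}
Let $\Delta=\mu_P-\mu_Q$, $b=1/(n\wedge m)$, $\theta=\sqrt{u/T}$ and
$1/\eta=b+\sqrt{v/(2T)}$. Then $\eta b<1$. Apply Lemma~\ref{lem:bets} to
$f(x)=1+\eta(x-\mu_P)/n$ and $g(y)=1-\eta(y-\mu_Q)/m$. This gives
$G\ge\eta\Delta+\log\Lambda$.

As $\theta\le1$, the coefficients of the binomial series of $(1+\xi)^{-\theta}$ are
nonincreasing in absolute value. Hence, for $|\xi|\le\eta b$,
\[
(1+\xi)^{-\theta}\le1-\theta\xi+\frac{\theta(1+\theta)\,\xi^2}{2(1-\eta b)} .
\]
Markov's inequality for $\Lambda^{-\theta}$ now gives
\[
\P(G\le T)\le\exp\Big(\theta\Big[T-\eta\Delta+\frac{(1+\theta)\eta^2v}{2(1-\eta b)}\Big]\Big).
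\]
By the choice of $\eta$ and the hypothesis,
\[
(1+\theta)\Big(\frac T\eta+\frac{\eta v}{2(1-\eta b)}\Big)
=(1+\theta)\big(bT+\sqrt{2vT}\big)\le\Delta .
\]
So the square bracket is at most $-\theta T$, and the probability is at most $e^{-u}$.

\subsection{Proof of Theorem~\ref{th:fixed}}

We use the self-normalized Berry--Esseen bound of \citet{bentkus}. Let $\xi_i$ be
independent and centered, with $S=\sum\xi_i$, $V^2=\sum\xi_i^2$ and $v=\E S^2>0$. Then the
Kolmogorov distance between $S/V$ and the standard normal law is at most
$C_0v^{-3/2}\sum\E|\xi_i|^3$, for an absolute constant $C_0$.

Take for the $\xi_i$ the variables $(X_i-\mu_P)/n$ and $(\mu_Q-Y_j)/m$. They are bounded by
$b=1/n+1/m$. As in Proposition~\ref{prop:gauss}, $X^n\succ Y^m$ if and only if
$\bar X-\bar Y>q\widehat V+cb$, where
\[
\widehat V^2=V^2-R,\qquad R=(\bar X-\mu_P)^2/n+(\bar Y-\mu_Q)^2/m .
\]
We have $\E R\le b^2$ and $\operatorname{Var}(V^2)\le b^2v$.

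Suppose $\mu_P\le\mu_Q$. Separation then implies $S>q\widehat V+cb$, which is impossible if
$v=0$. Otherwise let $\eps=b/\sqrt v$. If $c\eps\ge\alpha^{-1/2}$, Chebyshev's inequality
bounds the probability by $\alpha$.

Assume now that $c\eps<\alpha^{-1/2}$, and take $c\ge\max(4q,\alpha^{-1/2})$, so that
$\eps\le1$. Outside an event of probability at most $2\eps^2+\eps\le3\eps$, we have
$v/4\le V^2\le4v$ and $R\le b\sqrt v$. Then $\widehat V\ge V-R/V\ge V-2b$, and separation
implies $S/V>q+c\eps/4$. Its probability is therefore at most
\[
\alpha-\frac{c\eps}4\,\Phi'(q+\alpha^{-1/2})+(C_0+3)\eps .
\]
This is at most $\alpha$ when $c$ is large enough in terms of $\alpha$.

For the power, $\eps\to0$ implies that $\widehat V/\sqrt v\to1$ in probability and that
$cb/\sqrt v\to0$. Lyapunov's theorem for $S/\sqrt v$ concludes the proof.

\subsection{Proof of Theorem~\ref{th:boundary}}

\paragraph{Power of leaves and shadows}
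Suppose $\Gamma>1$. By Lemma~\ref{lem:info}(a), there are points $z_0<\dots<z_N$ in $(0,1)$
such that $aI^-(P,z_0)-\gamma>1$, $bI^+(Q,z_N)-\gamma>1$, and
\[
(aI^-(P,z_{j+1})-\gamma)_++(bI^+(Q,z_j)-\gamma)_+>1\qquad(0\le j<N).
\]
Lemma~\ref{lem:bets}, applied to the optimal bet at $z_j$, and the law of large numbers give
$A_{X^n}(z_j)/t\ge aI^-(P,z_j)-o_{\P}(1)$. The analogous bound holds for $B_{Y^m}$.
Moreover $\kappa/t\to\gamma$, $\beta_n/t\to1$ and $\beta_m/t\to1$. Since $A$ and $B$ are
monotone, the condition of Lemma~\ref{lem:sep} holds for all $z$, with probability tending
to $1$. For shadows, replace the sum by the maximum.

\paragraph{A coupling}
Fix $z\in(0,1)$ and $\eps>0$, and take $f$ and $P'$ from Lemma~\ref{lem:info}(b). Let
$u=t(aI^-(P,z)+\eps)$ and $E=\{x:\sum_i\log f(x_i)\le u\}$. Then $P^n(E)\to1$, and the
measure $\nu=e^{-u}\one_EP^n$ satisfies $\nu\le P'^n$.

Draw $J=\lfloor K/2\rfloor$ independent samples from $P'^n$. Mark each of them
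independently, with probability $d\nu/dP'^n$ evaluated at that sample. Let $p\le e^{-u}$ be
the total mass of $\nu$. The first marked sample has the sub-probability law
\begin{equation}\label{eq:coupling}
\frac{1-(1-p)^J}{p}\,\nu\ \ge\ \tfrac12\min(J,e^u)\,\nu
\ =\ \tfrac12e^{-(u-\log J)_+}\one_EP^n .
\end{equation}
In the same way, define a law $Q'$ with mean at least $z$, the number
$u'=t(bI^+(Q,z)+\eps)$, and a set $F$ with $Q^m(F)\to1$.

\paragraph{Lower bound for all rules}
Apply validity to $J$ samples from $P'^n$ and $J$ samples from $Q'^m$, with one arbitrary
extra sample if $K$ is odd. A relation $\succ$ from the first marked sample of the first
group to that of the second group is an error. By~\eqref{eq:coupling},
\[
\P(X^n\succ Y^m,\ X^n\in E,\ Y^m\in F)\le4\alpha\,e^{(u-\log J)_++(u'-\log J)_+}.
\]
If $\Gamma<1$, the right side tends to $0$ for suitable $z$ and $\eps$. When $K=2$, this
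argument uses only that the rule has level $\alpha$ at $(n,m)$.

\paragraph{Lower bound for interval rules}
Apply validity to $J$ samples from $P'^n$ and $K-J$ constant samples equal to $z$. Let the
length of the constant samples tend to infinity. By consistency and Fatou's lemma, the
probability that one of the first $J$ samples has $L>z$ is at most $\alpha$. So
\eqref{eq:coupling} gives
\[
\P(L(X^n)>z,\ X^n\in E)\le2\alpha\,e^{(u-\log J)_+}.
\]
The symmetric bound holds for $\{U(Y^m)<z\}$. If $\Gamma_1<1$, both bounds tend to $0$ for
suitable $z$ and $\eps$. Finally, $L(X^n)>U(Y^m)$ implies $L(X^n)>z$ or $U(Y^m)<z$.

\subsection{Proof of Theorem~\ref{th:gap}}

Let $c>1$. In Theorem~\ref{th:power}(b) we have $T\sim\log\log(1/\Delta_j)$, and we may take
$v\sim V/n_j$ and $u=\sqrt T$. The gap required there is $(1+o(1))\Delta_j/\sqrt c$, which
proves the first claim.

For $c<1$ we follow the idea of \citet{farrell}. Let $z$ be the common mean,
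$\theta_j=1/j!$, and
\[
dP_j=(1+\theta_j(x-z))\,dP_0,\qquad dQ_j=(1-\theta_j(y-z))\,dQ_0 .
\]
Then $\Delta_j=\theta_jV$ and $n_j\theta_j^2V/2\sim c\log j$. Under $\P_j$, the
log-likelihood ratio of $n$ pairs with respect to $\P_0$ has mean $(1+o(1))n\theta_j^2V/2$
and variance $O(n\theta_j^2)$. For $n=n_j$, it is therefore at most $\log j$ with
probability tending to $1$.

Let $\tau$ be the first $n$ with $X^n\succ Y^n$. Safety gives $\P_0(\tau<\infty)\le\alpha$.
Since $n_{j-1}\theta_j^2\to0$, Pinsker's inequality gives
$\P_j(\tau\le n_{j-1})\le\alpha+o(1)$. If the claim failed, there would be $\eps>0$ with
$\P_j(n_{j-1}<\tau\le n_j)\ge2\eps$ for all large $j$. A change of measure would then give
$\P_0(n_{j-1}<\tau\le n_j)\ge\eps/j$ for all large $j$. These events are disjoint, which is
a contradiction.

\subsection{Proof of Theorem~\ref{th:cost}}

With $K=2$ and $a=b$, Theorem~\ref{th:boundary} has $\Gamma=aI(P,Q)$ and
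$\Gamma_1\ge aI(P,Q)/2$. So leaves have cost at most $1$ and shadows have cost at most $2$.
Its proof also shows that the power of every family tends to $0$ when $aI(P,Q)<1$. This
gives (a), and it remains to prove the lower bounds in (b) and (c).

\paragraph{Reduction to a deterministic problem}
Call \emph{type} a pair $(p,v)$ of positive numbers. Take finitely many left types and
finitely many right types. Give a left type $(p,v)$ and a right type $(q,w)$ the score
\[
S=\frac{(p+q)^2}{v+w}.
\]
Suppose that a family has cost less than $\rho$, and let $s_0>0$. We claim that there are
$\alpha$, $n$ and one sample of size $n$ per type such that, for each left sample $x$ and
right sample $y$,
\begin{equation}\label{eq:pattern}
S>\rho s_0\ \Longrightarrow\ x\succ y,\qquad S<s_0\ \Longrightarrow\ x\not\succ y .
\end{equation}

Choose $\sigma>0$ so that $\sigma\sqrt v\le1/4$ for every type $(p,v)$, left or right. To a
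left type associate the uniform law on $\{\frac12+p\delta\pm\sigma\sqrt v\}$. To a right
type associate the uniform law on $\{\frac12-q\delta\pm\sigma\sqrt w\}$. Let
$a=2\sigma^2/(s_0\delta^2)$. By Lemma~\ref{lem:info}(c), $aI(P,Q)\to S/s_0$ as $\delta\to0$.
Fix $\delta$ so small that $aI(P,Q)>\rho$ whenever $S>\rho s_0$, and $aI(P,Q)<1$ whenever
$S<s_0$. Draw independent samples of size $\lceil a\log(1/\alpha)\rceil$. Each of the
finitely many requirements in~\eqref{eq:pattern} holds with probability tending to $1$ as
$\alpha\to0$. This proves the claim.

\paragraph{Part (b)}
Suppose that a family of box rules has cost less than $\rho<2$. Choose $R>1$ such that
$s_0=1+2/R$ satisfies $\rho s_0<2$. On both sides take the types $(R^i,R^{2i})$, for
$0\le i\le d$. Equal indices have score $2$, and distinct indices have score less than
$s_0$. Hence $x_i\succ y_j$ if and only if $i=j$. Among the $d+1$ indices, two indices
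$i\ne j$ are separated by the same coordinate $l$. Then
\[
f_l(x_i)>g_l(y_i)\ge f_l(x_j)>g_l(y_j)\ge f_l(x_i),
\]
which is absurd. Interval rules are the case $d=1$.

\paragraph{Part (c)}
Choose an integer $N$ with $N>8\lambda^{2d}$, where $\lambda=\lceil\log_2(8N^3)\rceil$, and
put $\eps_d=1/(8N^2)$. Consider the bipartite graph whose two sides are copies of
$\{1,\dots,N\}\times\{1,\dots,4N^2\}$, in which $(p,v)$ and $(q,w)$ are adjacent when
\[
(p+q)^2=v+w .
\]
It has $8N^3$ vertices and $\sum_{p,q}((p+q)^2-1)\ge N^4$ edges. A common neighbor of two
distinct vertices $(p,v)$ and $(p',v')$ satisfies $(p-p')(p+p'+2q)=v-v'$. This forces
$p\ne p'$ and determines $q$, hence $w$. So the graph has no cycle of length four.

Suppose that a family using $d$ comparisons has cost less than $\rho=1+\eps_d$. Attach the
left type $(p,v)$ to each left vertex, and the two right types $(q,w\pm\frac12)$ to each
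right vertex. Every score is either less than $1$ or greater than $\rho$.
Apply~\eqref{eq:pattern} with $s_0=1$, and call the samples $x$ and $y^\pm$. Two vertices are
adjacent exactly when $x\succ y^-$ and $x\not\succ y^+$. Adjacency is thus a Boolean
function of $2d$ comparisons between a number attached to the left vertex and a number
attached to the right vertex.

Such graphs are sparse when they have no four-cycle \citep{basit}, and we include the short
dyadic argument. For each comparison, rank all vertices by their numbers, placing left
vertices first in case of a tie. Write the ranks with $\lambda$ binary digits. Group the
left--right pairs by the longest common prefix of their ranks and by the next digit of the
left rank. This partitions the pairs into product sets on which the comparison is constant,
and each vertex appears in at most $\lambda$ of them.

Intersecting the $2d$ partitions gives product sets on which adjacency is constant, with
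each vertex in at most $\lambda^{2d}$ of them. A product set made of edges is a star, so it
has fewer edges than vertices. Hence $N^4\le8N^3\lambda^{2d}$, contrary to the choice of
$N$.

\section{Technical tools and proofs of Lemmas}\label{app:lemmas}

\subsection{Basic results on $I^\pm$}

These facts are essentially in \citet{honda}. The versions for $I^+$ follow by reflection.

\begin{lemma}\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(a)] The function $I^-(P,\cdot)$ is continuous and nonincreasing, and vanishes for
$z\ge\mu_P$. If $\mu_P>0$, it tends to infinity as $z\to0$.
\item[(b)] Let $f(x)=1-\lambda+\lambda x/z$ attain $I^-(P,z)$. There is a law $P'$ on
$[0,1]$ with $\mu_{P'}\le z$ and $P\le fP'$.
\item[(c)] Let $P$ and $Q$ be uniform on $\{\frac12+p\delta\pm s\}$ and
$\{\frac12-q\delta\pm s'\}$, with $p,q>0$ and $s,s'\in(0,\frac14]$. As $\delta\downarrow0$,
$I(P,Q)\sim(p+q)^2\delta^2/(2s^2+2s'^2)$.
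\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $z\le z'$, the definition gives $0\le I^-(P,z)-I^-(P,z')\le\log(z'/z)$. Jensen's
inequality gives the vanishing, and the choice $\lambda=1/2$ gives the limit.

(b) The maximum is attained by upper semicontinuity. It is nonnegative, so $f(X)>0$ almost
surely. For $g(x)=1$ and for $g(x)=x/z$, the function $(1-\eps)f+\eps g$ is admissible.
Differentiating at $\eps=0$, by monotone convergence, gives $\E[g(X)/f(X)]\le1$. Complete
$f^{-1}P$ to a probability by an atom at $0$.

(c) By (a), the infimum can be restricted to $z\in[\mu_Q,\mu_P]$. Put $r=\mu_P-z$ and
$w=\lambda/z$. The objective defining $I^-$ is $\frac12\log((1+wr)^2-w^2s^2)$. It is
maximal at $w=r/(s^2-r^2)$, which is admissible for small $\delta$. So
$I^-(P,z)=-\frac12\log(1-r^2/s^2)=r^2/(2s^2)+O(\delta^4)$. Add the corresponding expression
for $I^+$ and minimize over $z$.
\end{proof}

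\subsection{Proof of Lemma~\ref{lem:sep}}

We have $x\not\succ y$ if and only if $L_x(h)\le U_y(h)$ for some $h$. As $\kappa>0$, we have
$L_x(h)<1$ and $U_y(h)>0$, so the interval $[L_x(h),U_y(h)]$ then meets $(0,1)$.
By~\eqref{eq:slice}, $x\not\succ y$ is therefore equivalent to the existence of $z\in(0,1)$
and $h$ with
\[
(A_x(z)-\kappa)_+/\beta_n\ \le\ h\ \le\ 1-(B_y(z)-\kappa)_+/\beta_m .
\]
This is the first claim. Similarly, $L_x(1)\le U_y(0)$ if and only if both terms are at most
$1$ for some $z$.

\subsection{Proof of Lemma~\ref{lem:bets}}

We may assume $f(z)>0$. With $\lambda=wz/f(z)\in[0,1]$, we have
$f(t)=f(z)(1-\lambda+\lambda t/z)$. As observed by \citet{ming},
\[
\prod_i\Big(1-\lambda+\lambda\frac{x_i}z\Big)
=\sum_{r=0}^n\binom nr\lambda^r(1-\lambda)^{n-r}\frac{M_r(x)}{z^r}\le e^{A_x(z)} .
\]
It remains to use $\log f(z)\le f(z)-1$. The second inequality follows by reflection.

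\subsection{Proof of Lemma~\ref{lem:witness}}

Write $A=A_x$ and $B=B_y$, and assume that (i) and (ii) fail. Lemma~\ref{lem:sep} at $z=\mu$
then gives $A(\mu)>\kappa$ and $B(\mu)>\kappa$. Let $z_1=U_y(1)$ and $z_2=L_x(0)$.
By~\eqref{eq:slice} and continuity, $0<z_1<\mu<z_2<1$, $B(z_1)=\kappa$, and $A,B\ge\kappa$ on
$[z_1,z_2]$. Lemma~\ref{lem:sep} now gives
\begin{equation}\label{eq:w1}
A(z_1)>\kappa+\beta_n,\qquad A+B>2\kappa+\beta_{n\wedge m}\quad\text{on }[z_1,z_2].
\end{equation}
Let $z_*$ minimize $A+B$ on $[z_1,z_2]$. The statement is invariant under
$(x,y,\mu)\mapsto(1-y,1-x,1-\mu)$, so we may assume that $z_*\le\mu$.

\paragraph{Choice of the degrees}
By Newton's inequality, the degrees attaining $A(z_*)$ are consecutive integers
$r_-,\dots,r_+$. Likewise, those attaining $B(z_*)$ are $s_-,\dots,s_+$. All of them are at
least $1$, since $A(z_*),B(z_*)\ge\kappa>0$. Put
\[
D_z(r,s)=\log\frac{sz}{r(1-z)} .
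\]
As $z_*<z_2$, the right derivative of $A+B$ at $z_*$ is nonnegative. This means that
$D_{z_*}(r_-,s_+)\ge0$. Among the pairs of attaining degrees, choose $(r,s)$ for which
$D_*=D_{z_*}(r,s)$ is nonnegative and as small as possible.

If $z_*>z_1$, the left derivative is nonpositive, which means that $D_{z_*}(r_+,s_-)\le0$.
Changing one degree by one unit changes $D_{z_*}$ by at most $\log2$. Hence
\begin{equation}\label{eq:w2}
D_*\le\log2\qquad\text{or}\qquad z_*=z_1 .
\end{equation}

\paragraph{Gain between $z_*$ and $\mu$}
Write $D_z=D_z(r,s)$, which is increasing in $z$, and let
\[
\psi(z)=\log\frac{M_r(x)}{z^r}+\log\frac{M_s(1-y)}{(1-z)^s},\qquad g=\psi(\mu)-\psi(z_*).
\]
Since $\psi'(z)=(e^{D_z}-1)\,r/z$, we have
\begin{equation}\label{eq:w3}
g\ge(e^{D_*}-1)\,r\log(\mu/z_*)\ge0 .
\end{equation}
Next, $dD_z/dz=1/(z(1-z))$ and $sz+r(1-z)\ge1$. So, for $z\ge z_*$,
\[
\frac{d\psi}{dD_z}=sz-r(1-z)\ge\frac{sz-r(1-z)}{sz+r(1-z)}=\tanh\frac{D_z}2 .
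\]
Integrating from $z_*$ to $\mu$ gives
\begin{equation}\label{eq:w4}
e^g\cosh^2(D_*/2)\ge\cosh^2(D_\mu/2).
\end{equation}

We claim that $\cosh^2(D_*/2)\le\frac98e^g$. If $D_*\le\log2$, this follows from $g\ge0$.
Otherwise $z_*=z_1$ by~\eqref{eq:w2}. Then~\eqref{eq:w1} and the failure of (i) give
\[
r\log(\mu/z_1)=A(z_1)-\log\frac{M_r(x)}{\mu^r}\ge A(z_1)-A(\mu)>1 .
\]
By~\eqref{eq:w3}, $g\ge e^{D_*}-1\ge D_*$, so $\cosh^2(D_*/2)\le e^{D_*}\le e^g$. This proves
the claim.

Together with~\eqref{eq:w4}, the claim gives
$e^{2g}\ge\frac89\cosh^2(D_\mu/2)\ge\frac29e^{|D_\mu|}$. Hence $g\ge|D_\mu|/2-1$. Finally,
$\psi(z_*)=A(z_*)+B(z_*)>2\kappa+\beta_{n\wedge m}$ by~\eqref{eq:w1}, and (iii) follows.

\subsection{Proof of Lemma~\ref{lem:blocks}}

For fixed $r$, the U-statistics $(M_r(X^n))_{n\ge r}$ form a nonnegative reverse martingale
for the exchangeable filtration, with mean $\mu_P^r\le\mu^r$. Let $\xi_r$ be the positive
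part of $\sup_{n\ge r}\log(M_r(X^n)/\mu^r)$. By Doob's maximal inequality, $\xi_r$ is
stochastically smaller than a standard exponential variable. By Maclaurin's inequality,
$\xi_r/r$ is nonincreasing in $r$.

Let $N=\lceil t\rceil$, and cut $[e^i,e^{i+1})$ into $N$ intervals whose endpoints have ratio
$e^{1/N}$. Let $\mathcal R$ contain the smallest integer of each of these intervals that
contains one. Then $|\mathcal R|\le N$ and $\Xi_i\le e^{1/N}\max_{r\in\mathcal R}\xi_r$.
Since $te^{-1/N}\ge t-1$, a union bound gives $\P(\Xi_i>t)\le Ne^{1-t}$. The same
construction applies to $Z_j$.

The two streams are independent, and a sum of two independent standard exponential variables
exceeds $t-1$ with probability $te^{1-t}$. A union bound over at most $N^2$ pairs of degrees
gives $\P(\Xi_i+Z_j>t)\le N^2te^{1-t}\le(t+1)^3e^{1-t}$.

\end{document}
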